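\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\dist}{\operatorname{dist}}

\title{Decentralized verification of nominal stability\\ for networks with uncertain links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing link-wise and neighbourhood integral quadratic constraints certify robust stability of a network with uncertain links only if the network with ideal links is known to be stable. The question considered here is how far each agent must see for this global hypothesis to be decided, given that the constraints hold and the graph is known. The agents are stable, linear and time-invariant, and all frequency responses are continuous up to infinity. For $n$ agents, and constraints posed on connected clusters of diameter at most $\delta$, radius $11\sqrt{\delta n}$ is shown to suffice. This order is optimal in the worst case. Radius one suffices for link-wise constraints, whereas constraints on overlapping triangles can require radius $\sqrt n/7-1$. Under a sufficiently large fixed bound on the condition number of the ideal network, the worst-case radius for triangles is of order $\log n$.
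\end{abstract}

\section{Introduction}

Decentralized stability conditions are intended for networks whose complete model is impractical to assemble. For networks with uncertain links, Mariano and Cantoni obtain such conditions from the integral quadratic constraint (IQC) theorem of~\cite{MR}, with one inequality per link in~\cite{MC1}, and one per neighbourhood in~\cite{MC2}. Both results assume \emph{nominal stability}, meaning stability of the network with ideal links. That assumption concerns the complete model, and it does not follow from the inequalities.

The aim of this paper is to determine how local nominal stability becomes once the inequalities hold. Each agent is to return a verdict from the model and multiplier data within a given graph distance, and the verdicts must all be positive exactly when the ideal network is stable. The rule may be designed with knowledge of the graph. The setting is that of $n$ stable linear time-invariant agents, with frequency responses and multipliers continuous up to infinity, and one inequality for each of a family of connected clusters of diameter at most $\delta$. The findings are as follows.
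\begin{itemize}
\item Radius $1$ suffices for the conditions of~\cite{MC1}, and radius $3$ for those of~\cite{MC2} (Theorem~\ref{thm:const}).
\item Radius $11\sqrt{\delta n}$ suffices for every cluster family, regardless of degrees, gains and stability margins (Theorem~\ref{thm:upper}).
\item The order $\sqrt{\delta n}$ cannot be improved, even for bounded degree. In particular, passing from two agents per inequality to three raises the worst-case radius from at most $1$ to order $\sqrt n$ (Theorem~\ref{thm:lower}).
\item A bound on the condition number of the ideal network reduces the radius to order $\log n$. For triangles this order can be necessary with a finite library of agents and a fixed size of uncertainty (Theorem~\ref{thm:log}).
\end{itemize}

In earlier scalable criteria, the local inequalities are restricted so as to exclude Nyquist encirclements, typically by convexity or a homotopy; e.g., see~\cite{LV,PV,Laib}, and~\cite{Huang} for a recent account. The outcome is a sufficient condition. No such restriction is imposed here, and the tests are necessary and sufficient. General limits on certification from partial information are studied in~\cite{PL}, through indistinguishable pairs of stable and unstable systems. The lower bounds below use this principle, with the added requirement that both systems satisfy the decentralized inequalities.

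Several tools are borrowed. The forms extracted from the inequalities are akin to the neutral supply rates of~\cite{LCD,JN}, and $J$-spectral factorization is an established device in IQC analysis~\cite{Seiler}. The partition used for Theorem~\ref{thm:upper} is a discrete version of the argument of Papasoglu~\cite{Papa} for Guth's bound on Urysohn width~\cite{Guth}. Covering graphs~\cite{Angluin} and non-orientable grids~\cite{ABBE} are known sources of lower bounds in distributed computing. The spectral gap certificates in the examples come from Forman's combinatorial Bochner method~\cite{Forman}, and Ozawa's characterization of Kazhdan's property (T)~\cite{Ozawa}.

Notation and two auxiliary lemmas come next. The model is recalled in Section~\ref{sec:model}. The problem is formulated in Section~\ref{sec:robust}, where a formula for the number of unstable poles is derived. Upper and lower bounds on the radius are proved in Sections~\ref{sec:main} and~\ref{sec:lower}, and Section~\ref{sec:conc} concludes.

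\section{Preliminaries}

\subsection{Basic notation}
Transpose and conjugate transpose are written $(\cdot)'$ and $(\cdot)^*$, the Euclidean norm is $|\cdot|$, and $S[z]:=z^*Sz$. The imaginary axis together with the point $\infty$ is denoted by $\J$. A \emph{form} is a continuous Hermitian matrix function on $\J$. Inequalities involving forms are required to hold at every point of this compact set, so strict inequalities are uniform. The supremum over $\J$ of the spectral norm is $\|\cdot\|_\infty$.

\subsection{Signals and systems}
Stability means causality and finite $\mathbf L_2$ gain, as in~\cite{MC1}. Let $\A$ be the algebra of functions that are analytic in the open right half-plane and extend continuously to $\J$. For a square matrix $K$ over $\A$ that is nonsingular on $\J$, let $\nu(K)$ be the number of zeros of $\det K$ in the open right half-plane, counted with multiplicity. Then $\nu(K)=0$ if, and only if, $K$ has a stable inverse, in which case the inverse is over $\A$. By the argument principle, $\nu$ is constant along any continuous path of such matrices.

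\begin{lemma}\label{lem:factor}
Every form that is nonsingular on $\J$ is a uniform limit of forms $A^*A-B^*B$, where $\Psi=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ is square and rational, and both $\Psi$ and $\Psi^{-1}$ are over $\A$. Either $A$ or $B$ may be empty.
\end{lemma}
\begin{proof}
This follows from classical factorization theory, as detailed in the Appendix.
\end{proof}

The second lemma is a uniform version of Finsler's lemma.

\begin{lemma}\label{lem:finsler}
Let $S$ be a form, and $K$ a continuous matrix function on $\J$. If $S[z]<0$ whenever $Kz=0$ and $z\neq0$, then $S\prec\gamma K^*K$ for all large $\gamma$.
\end{lemma}
\begin{proof}
The open sets $\{(s,z): S(s)[z]<\gamma|K(s)z|^2\}$ increase with $\gamma$, and they cover the compact product of $\J$ and the unit sphere.
\end{proof}

\subsection{Graphs}
Throughout, $\G=(\V,\E)$ is a connected simple graph with $n\geq2$ vertices (agents) and $m$ edges (links). Agent $i$ has neighbour set $\N_i$, of size $m_i$. Distances, and diameters of vertex sets, are measured in $\G$ unless stated otherwise. A \emph{cluster family} is a finite collection of connected sub-graphs $c=(\V_c,\E_c)$, each with at least one link, such that every link belongs to some cluster. The largest diameter of the sets $\V_c$ is denoted by $\delta$.

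\section{Networked system model}\label{sec:model}

The model is that of~\cite{MC1}, with time-invariant agents. Agent $i$ has input $z_i=(z_{ij})_{j\in\N_i}$, and scalar output $y_i=H_iz_i$, where $H_i$ is a row vector over $\A$. Let $H:=\bigoplus_iH_i$, define $T$ and the routing permutation $P$ by $(Ty)_{ij}:=y_i$ and $(Pz)_{ij}:=z_{ji}$, and set
\begin{equation}\label{eq:M}
L:=I-P,\qquad F:=I-TH,\qquad M:=P-TH=F-L .
\end{equation}
Thus, $(Mz)_{ij}=z_{ji}-H_iz_i$ is the difference between what $j$ receives from $i$ and what $i$ sends. The network is \emph{nominally stable} if $M$ has a stable inverse. This is equivalent to \cite[Assumption~1]{MC1}, as noted there. When $M$ is nonsingular on $\J$, the ideal network has $\nu(M)$ unstable poles.

For a cluster $c$, let $\Pi_c$ be the diagonal projection onto the coordinates $(i,j)$ with $\{i,j\}\in\E_c$, and let $L_c:=\Pi_cL=L\Pi_c$. The corresponding $2|\E_c|$ rows of $M$ are denoted by $M_c$. They involve only the $z_i$ with $i\in\V_c$, and $M_cz=0$ says that the links of $c$ are ideal. Zero columns of $M_c$ are dropped when convenient.

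With diagonal link dynamics $R$, the deviation from ideal links is $\Delta:=(R-I)\circ T$. It is assumed that $\alpha\Delta$ satisfies, for every $\alpha\in[0,1]$, the IQC defined by a form
\[
\Phi=\begin{bmatrix}\Phi_1&\Phi_2\\ \Phi_2^*&\Phi_3\end{bmatrix},\qquad \Phi_1\succeq0,
\]
in which $\Phi_1,\Phi_2,\Phi_3$ are block diagonal with one block per agent. The sign of $\Phi_1$ corresponds to the case $\alpha=0$.

\section{Robust stability analysis}\label{sec:robust}

Following~\cite{MC1}, define the block diagonal matrix functions
\[
\Xi_1:=\begin{bmatrix}H\\F\end{bmatrix}^*\Phi\begin{bmatrix}H\\F\end{bmatrix},\qquad
\Xi_2:=-H^*\Phi_2-F^*\Phi_3,\qquad \Xi_3:=\Phi_3 .
\]
It is shown there that nominal stability and
\begin{equation}\label{eq:mono}
\Xi_1+\Xi_2L+L\Xi_2^*+L\Xi_3L\prec0
\end{equation}
together imply stability of the uncertain network, subject to the well-posedness hypothesis of the IQC theorem.

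To decentralize \eqref{eq:mono}, take continuous $X_c=X_c^*$, $Y_c$, and $Z_c=Z_c^*$, each block diagonal with one block per agent, and with zero blocks outside $\V_c$. Then \eqref{eq:mono} follows by summation from
\begin{subequations}\label{eq:local}
\begin{gather}
X_c+Y_cL_c+L_cY_c^*+L_cZ_cL_c\preceq0\quad\text{for every }c,\label{eq:locala}\\
\sum_cX_c\succ\Xi_1,\qquad \sum_cY_c\Pi_c=\Xi_2,\qquad \sum_c\Pi_cZ_c\Pi_c\succeq\Xi_3 .\label{eq:localb}
\end{gather}
\end{subequations}
Note that \eqref{eq:localb} separates over the agents. The link-wise conditions of \cite[Proposition~1]{MC1} are an instance in which the clusters are single links. The neighbourhood conditions of \cite[Proposition~1]{MC2} are an instance in which the clusters are the stars centred at the agents. In both cases the terms that enforce strictness are absorbed into $X_c$.

The \emph{data of agent $i$} consist of $H_i$ and the $i$-th blocks of $\Phi_1,\Phi_2,\Phi_3$ and of all $X_c,Y_c,Z_c$. Network data are \emph{admissible} if \eqref{eq:local} holds. Ideal links satisfy the IQC. So for admissible data, and subject to well-posedness, nominal stability is necessary and sufficient for robust stability.

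\begin{definition}\label{def:radius}
Fix $\G$ and a cluster family. A test of radius $r$ assigns to each agent $i$ a Boolean function of the data of the agents within distance $r$ of $i$. It is correct on a class of data if, within that class, all $n$ functions are true exactly when the network is nominally stable. The least radius of a test that is correct on all admissible data is denoted by $r^\star$.
\end{definition}

The part of \eqref{eq:local} that bears on the ideal network is isolated next. A \emph{certificate} is a collection of $m_i\times m_i$ forms $S_{c,i}$, $i\in\V_c$, such that
\begin{subequations}\label{eq:cert}
\begin{align}
&\sum_{i\in\V_c}S_{c,i}[z_i]\leq0\ \text{ whenever } M_cz=0,&&\text{for every }c,\label{eq:certa}\\
&\sum_{c:\,i\in\V_c}S_{c,i}\succ0,&&\text{for every }i.\label{eq:certb}
\end{align}
\end{subequations}
Summation shows that $M$ is nonsingular on $\J$ whenever a certificate exists.

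\begin{lemma}\label{lem:cert}
\begin{enumerate}[i)]
\item Admissible data determine a certificate in which each $S_{c,i}$ depends only on the data of agent $i$.
\item Conversely, a certificate determines admissible data, with a multiplier $\Phi$ that is valid for all links whose deviation from unity has gain at most some $\rho>0$. The data of agent $i$ depend only on $H_i$, the forms $S_{c,i}$, and constants $\eta,\gamma,\rho$. The constants can be chosen common to any finite set of certified networks.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Let $S_{c,i}$ be the $i$-th block of the block diagonal form
\[
S_c:=X_c+Y_c\Pi_cF+F^*\Pi_cY_c^*+F^*\Pi_cZ_c\Pi_cF .
\]
If $M_cz=0$, then $L_cz=\Pi_cFz$, so \eqref{eq:locala} gives \eqref{eq:certa}. By \eqref{eq:localb},
\[
\sum_cS_c\succ\Xi_1+\Xi_2F+F^*\Xi_2^*+F^*\Xi_3F=H^*\Phi_1H\succeq0 .
\]

ii) Let $\tilde S_c$ be block diagonal, with blocks $S_{c,i}-\eta I$ for $i\in\V_c$ and zero otherwise, where $\eta>0$ is so small that $\sum_c\tilde S_c\succeq\eta I$. Put $W_c:=\Pi_c(\sum_{c'}\Pi_{c'})^{-1}$. By Lemma~\ref{lem:finsler}, for large $\gamma$ and every $c$,
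\begin{equation}\label{eq:penalty}
\tilde S_c\preceq\gamma M^*W_cM .
\end{equation}
Take $\Phi_1=\gamma\rho^2T'T$, $\Phi_2=0$, $\Phi_3=-\gamma I$, and
\[
X_c=\tilde S_c-\gamma F^*W_cF,\qquad Y_c=\gamma F^*W_c,\qquad Z_c=-\gamma W_c .
\]
Then \eqref{eq:locala} is \eqref{eq:penalty}, and \eqref{eq:localb} holds once $\gamma\rho^2\|TH\|_\infty^2<\eta$. For finitely many networks, choose in turn $\eta$ small, $\gamma$ large, and $\rho$ small enough for all of them.
\end{proof}

\begin{remark}
Admissibility does not imply nominal stability. For two agents with $H_1=H_2=2/(s+1)$, the forms $S_{c,i}=1$ are a certificate, but $\det M(1)=0$. Without admissibility, on the other hand, the radius can be linear in $n$. Consider a ring in which each agent applies $2/(s+1)$ to the signal from its predecessor. It is unstable, and it becomes stable if any one agent is replaced by zero. So some agent must see the whole ring.
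\end{remark}

All of the margin-independent upper bounds rest on the following lemma. It is stated for arbitrary blocks of rows and columns, because it is later applied to groups of agents. The essential hypothesis is that the row blocks are disjoint.

\begin{lemma}\label{lem:split}
Let $M$ be a square matrix over $\A$. Partition its columns into blocks indexed by $i$, and its rows into possibly empty blocks $M_c$, where $M_c$ vanishes outside the column blocks $i\in\V_c$. Suppose that forms $S_{c,i}$ satisfy \eqref{eq:cert}. Then for each $i$ there exist $\Psi_{c,i}=\left[\begin{smallmatrix}A_{c,i}\\B_{c,i}\end{smallmatrix}\right]$, invertible over $\A$, such that the forms $\hat S_{c,i}:=A_{c,i}^*A_{c,i}-B_{c,i}^*B_{c,i}$ satisfy
\begin{equation}\label{eq:tight}
\hat S_{c,i}\prec S_{c,i},\qquad \sum_{c:\,i\in\V_c}\hat S_{c,i}\succ0 .
\end{equation}
For any such choice, let $A_i$ be the vertical stack of the $A_{c,i}$ over $c$, and let
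\[
K_c:=\begin{bmatrix}M_c\\ \bigoplus_{i\in\V_c}B_{c,i}\end{bmatrix}.
\]
These matrices are square and nonsingular on $\J$, and
\begin{equation}\label{eq:count}
\nu(M)=\sum_i\nu(A_i)+\sum_c\nu(K_c).
\end{equation}
\end{lemma}
\begin{proof}
Consider any forms $\hat S_{c,i}$ that satisfy \eqref{eq:tight}. At a point of $\J$, let $p_{c,i}$ and $o_{c,i}$ be their numbers of positive and zero eigenvalues. For fixed $i$, the non-positive spectral subspaces of the $\hat S_{c,i}$ have trivial intersection. So $\sum_cp_{c,i}$ is at least the width of column block $i$. For fixed $c$, the non-negative spectral subspace of $\bigoplus_{i\in\V_c}\hat S_{c,i}$ meets $\ker M_c$ trivially. So $\sum_i(p_{c,i}+o_{c,i})$ is at most the height of $M_c$. The widths and the heights have the same total. Therefore, all of these bounds are equalities, and every $o_{c,i}=0$.

This applies to the forms $S_{c,i}-\eta I$ for small $\eta>0$, which are thus nonsingular on $\J$. Since \eqref{eq:tight} is an open condition, Lemma~\ref{lem:factor} provides the $\Psi_{c,i}$. For any such factors, $A_{c,i}$ has $p_{c,i}$ rows, and the equalities show that $A_i$ and $K_c$ are square.

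Now introduce copies $\zeta_c=(\zeta_{c,i})_{i\in\V_c}$ of the variables $z_i$. For $\tau\in[0,1]$, let $M^\tau$ be the square coefficient matrix of the following equations in $(z,\zeta)$:
\[
A_{c,i}(z_i-\tau\zeta_{c,i})=0,\qquad M_c\zeta_c=0,\qquad B_{c,i}(\zeta_{c,i}-\tau z_i)=0 .
\]
At any point of $\J$, a solution satisfies
\[
\sum_{c,i}\hat S_{c,i}[z_i]-\sum_{c,i}\hat S_{c,i}[\zeta_{c,i}]
=(\tau^2-1)\sum_{c,i}\big(|A_{c,i}\zeta_{c,i}|^2+|B_{c,i}z_i|^2\big)\leq0 .
\]
By \eqref{eq:certa} and \eqref{eq:tight}, the left side is positive unless $(z,\zeta)=0$. So every $M^\tau$ is nonsingular on $\J$, and $\nu(M^0)=\nu(M^1)$.

Up to permutations, $M^0$ is the direct sum of the $A_i$ and the $K_c$. The substitution $\zeta_{c,i}=z_i+\xi_{c,i}$ makes $M^1$ block triangular, with $\det M^1=\pm\det M\prod_{c,i}\det\Psi_{c,i}$. As $\nu(\Psi_{c,i})=0$, this yields \eqref{eq:count}.
\end{proof}

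\begin{remark}\label{rem:own}
For given $i$, the requirement \eqref{eq:tight} involves only the forms $S_{c,i}$ of that column block. The factors can therefore be selected separately for each $i$. The terms in \eqref{eq:count} are non-negative, so $\nu(M)=0$ can be checked term by term.
\end{remark}

\section{Main result: Decentralized tests for nominal stability}\label{sec:main}

Two kinds of cluster family are treated first, for which the radius does not grow with $n$.

\begin{theorem}\label{thm:const}
If no two clusters share a link, then $r^\star\leq\delta$. If every cluster is a tree, then $r^\star\leq\delta+1$. In particular, $r^\star\leq1$ for link-wise conditions, and $r^\star\leq3$ for neighbourhood conditions.
\end{theorem}
\begin{proof}
Take the certificate from Lemma~\ref{lem:cert}. In the first case the $M_c$ partition the rows of $M$, so Lemma~\ref{lem:split} applies. Agent $i$ checks $\nu(A_i)=0$, and a designated agent of each cluster checks $\nu(K_c)=0$. By Remark~\ref{rem:own}, the latter involves only data from $\V_c$.

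In the second case the certificate is converted to a link-wise one. From the data of agent $i$, choose $\eta_i>0$ so that the forms $S'_{c,i}:=S_{c,i}-\eta_iI$ still satisfy \eqref{eq:certb}. By Lemma~\ref{lem:finsler}, choose $\gamma_c$ from the data in $\V_c$ so that
\begin{equation}\label{eq:strict}
Q_c:=\gamma_cM_c^*M_c-\bigoplus_{i\in\V_c}S'_{c,i}\succ0 .
\end{equation}
Suppose that the tree $c$ has at least two links. Let $i$ be a leaf, attached by the link $e=\{i,j\}$, and let $M_e$ be the two rows of $M$ for $e$. Define
\[
U[z_j]:=\min_{z_i}\big(\gamma_c|M_ez|^2-S'_{c,i}[z_i]\big).
\]
The quadratic part in $z_i$ is a diagonal block of $Q_c$, so the minimum exists and $U$ is a form. The pair $S'_{c,i}$ at $i$ and $U$ at $j$ satisfies \eqref{eq:certa} for the single link $e$. Remove $i$ and $e$ from the tree, and replace $S'_{c,j}$ by $S'_{c,j}-U$. Then \eqref{eq:strict} holds for the smaller tree, because its left side is a Schur complement of $Q_c$. The sum of the forms at each agent is unchanged.

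Continue until only single links remain, and add the forms that different clusters assign to the same link. The result is a link-wise certificate whose forms at each agent depend on data within distance $\delta$. The first case now applies.
\end{proof}

When cycles in different clusters share links, neither argument is available. It remains possible to gather the agents into groups in such a way that the overlaps along group boundaries form only short chains. This gives the main result.

\begin{theorem}\label{thm:upper}
For every graph and cluster family, $r^\star\leq11\sqrt{\delta n}$. More precisely, for all admissible data, $\nu(M)=\sum_{i\in\V}\nu_i$, where $\nu_i$ is a non-negative integer determined by the graph, the clusters, and the data within distance $11\sqrt{\delta n}$ of agent $i$.
\end{theorem}
\begin{proof}
\emph{Step 1: Choice of groups.} Let $t:=\lceil\sqrt{2n/\delta}\,\rceil$ and $\lambda:=t\delta$, so that $2n/\lambda\leq t$. Consider partitions of $\V$ into groups of diameter at most $4\lambda$. Call a link \emph{external} if it joins different groups, and call its endpoints \emph{boundary agents}. Fix a partition with the fewest boundary agents.

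It is claimed that at most $t$ boundary agents lie within distance $\lambda$ of any agent $i$. Let $n_k$ be the number of agents at distance $k$ from $i$. Some $k\in\{\lambda+1,\dots,2\lambda\}$ has $n_k+n_{k+1}\leq2n/\lambda\leq t$. Make the ball of radius $k$ about $i$ a new group, and delete its members from the old groups. All diameters remain at most $4\lambda$. No agent within distance $k-1$ of $i$ is now a boundary agent, and the status of agents beyond distance $k+1$ is unchanged. So at most $t$ boundary agents are created, and all those within distance $\lambda$ are removed. Minimality proves the claim.

\emph{Step 2: Classes of external links.} Divide the external links into classes, using the equivalence relation generated by membership of a common cluster. Let $i$ be an endpoint of a link in class $a$. The endpoints of the links in $a$ can be listed, starting from $i$, so that each is within distance $\delta$ of an earlier one. If there were more than $t$ of them, then the first $t+1$ would lie within distance $\lambda$ of $i$, contrary to Step~1. Hence all lie within distance $(t-1)\delta=\lambda-\delta$ of $i$.

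\emph{Step 3: A certificate with disjoint row blocks.} Take the groups $g$ as column blocks, with variables $z_g=(z_i)_{i\in g}$. Take one row block $M_a$ for the links of each class $a$, and one row block $M_g$ for the links inside each group $g$. These partition the rows of $M$. Let $\V_a$ be the set of groups that contain an endpoint of a link in $a$, and let $\V_g:=\{g\}$.

If a cluster $c$ has external links, then they belong to a single class $a$; write $c\to a$. Since $c$ is connected, every group that meets $c$ belongs to $\V_a$. Otherwise $c$ lies inside one group $g$; write $c\to g$. Choose $S'_{c,i}$ and $\gamma_c$ as in \eqref{eq:strict}, which does not require $c$ to be a tree. Let $M_{c,g}$ consist of the rows for the links of $c$ inside $g$, and define
\begin{align*}
U_{c,g}[z_g]&:=\sum_{i\in\V_c\cap g}S'_{c,i}[z_i]-\gamma_c|M_{c,g}z_g|^2,\\
S_{a,g}&:=\sum_{c\to a}U_{c,g},\qquad
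S_{g,g}:=\sum_{c\to g}U_{c,g}+\sum_{c}\gamma_cM_{c,g}^*M_{c,g}.
\end{align*}
If $M_az=0$ and $c\to a$, then $|M_cz|^2=\sum_g|M_{c,g}z_g|^2$, so $\sum_gU_{c,g}[z_g]\leq0$ by \eqref{eq:strict}. This gives \eqref{eq:certa} for $M_a$. If $M_gz_g=0$, then every $M_{c,g}z_g=0$. Also, $U_{c,g}\preceq0$ for $c\to g$. This gives \eqref{eq:certa} for $M_g$. In the sum of all forms at $g$, the terms involving $\gamma_c$ cancel, leaving $\bigoplus_{i\in g}\sum_cS'_{c,i}\succ0$. So \eqref{eq:certb} holds, and Lemma~\ref{lem:split} yields
\[
\nu(M)=\sum_g\big(\nu(A_g)+\nu(K_g)\big)+\sum_a\nu(K_a).
\]

\emph{Step 4: Locality.} The forms at $g$ depend only on data within distance $\delta$ of $g$. By Remark~\ref{rem:own}, so do the factors. Assign $\nu(A_g)+\nu(K_g)$ to a member of $g$, and $\nu(K_a)$ to an endpoint of a link in $a$. Each term is determined by data within distance $(\lambda-\delta)+4\lambda+\delta=5\lambda$ of its agent. Finally, $\sqrt{2n/\delta}\geq\sqrt2$ implies $t\leq\frac32\sqrt{2n/\delta}$, whereby $5\lambda\leq11\sqrt{\delta n}$.
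\end{proof}

\begin{remark}
The groups depend only on $\G$ and $\delta$. An exact minimizer is not needed. Starting from singletons, the replacement in Step~1 can be made whenever it lowers the number of boundary agents, and this stops after at most $n$ replacements.
\end{remark}

\section{Optimality of the radius}\label{sec:lower}

The lower bounds come from graphs with two features. The first is a spectral gap with a local sum-of-squares proof, which supplies a certificate. The second is a double cover that cannot be detected locally, which allows the unstable mode to be removed by distant changes of sign.

\begin{lemma}\label{lem:build}
Let $\K$ be a connected graph with $n\geq3$ vertices and Laplacian $\Lambda$. Suppose that, for some $\kappa\in(0,1]$ and integer $b\geq2$,
\begin{equation}\label{eq:sos}
\Lambda^2-\kappa\Lambda=\sum_kq_kq_k',
\end{equation}
where the support of each real vector $q_k$ has diameter at most $b$ in $\K$. Suppose also that $\K$ has a connected double cover in which the two preimages of every vertex are at distance at least $\ell>3b$. Let $\G$ join all pairs at distance at most $b$ in $\K$, and let the clusters be the triangles of $\G$.

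Then there are networks $\mathsf N_0$ and $\mathsf N_i$, $i\in\V$, on $\G$, each with first-order agents and a certificate, such that $\mathsf N_0$ is nominally unstable, each $\mathsf N_i$ is nominally stable, and $\mathsf N_i$ has the same $H_j$ and $S_{c,j}$ as $\mathsf N_0$ whenever $\dist(i,j)<\ell/(2b)-1$. Consequently, $r^\star\geq\ell/(2b)-1$.
\end{lemma}
\begin{proof}
Since $n\geq3$ and $b\geq2$, every link of $\G$ lies in a triangle.

\emph{Step 1: The unstable network.} Put $\Omega:=\frac\kappa2I-\Lambda$, so that $\Omega^2=\frac{\kappa^2}4I+\sum_kq_kq_k'$. Define $\mathsf N_0$ by
\[
H_i(s)z_i:=\frac1{s-\Omega_{ii}}\sum_{j\in\N_i}\Omega_{ij}z_{ij}.
\]
The agents are stable because $\Omega_{ii}<0$, and
\begin{equation}\label{eq:det}
\det M=\pm\det(I-HPT)=\pm\det(sI-\Omega)\Big/\prod_i(s-\Omega_{ii}).
\end{equation}
Zero is a simple eigenvalue of $\Lambda$, and by \eqref{eq:sos} the others are at least $\kappa$. So $\nu(M)=1$.

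\emph{Step 2: Its certificate.} Assign each nonzero $q_k$ to a vertex $i$ in its support, writing $k\to i$. For $x\in\mathbb C^n$ and imaginary $s$, set
\[
Q_i[x]:=\frac1{1+|s|^2}\Big(\sum_{k\to i}|q_k'x|^2
+\big(|s|^2+\tfrac{\kappa^2}4\big)\sum_{j\in\N_i}\frac{|x_j|^2}{m_j}
-\big|\big((sI-\Omega)x\big)_i\big|^2\Big).
\]
This extends continuously to $s=\infty$. Since $|(sI-\Omega)x|^2=|s|^2|x|^2+\Omega^2[x]$, it follows that $\sum_iQ_i=0$. Expand $Q_i[x]=\sum_{j\leq l}f_{i,jl}(x)$ into terms $f_{i,jl}(x)=\operatorname{Re}(\phi_{i,jl}\bar x_jx_l)$, with $\phi_{i,jj}$ real. Then $\sum_if_{i,jl}=0$ for every $j\leq l$. Further, if $f_{i,jl}$ is not identically zero, then $\{i,j,l\}$ is contained in a triangle of $\G$.

Let $x^i$ be the vector of signals known to agent $i$; that is, $x^i_i:=H_iz_i$, $x^i_j:=z_{ij}$ for $j\in\N_i$, and the other entries are zero. It is a linear function of $z_i$, and $((sI-\Omega)x^i)_i=0$. Therefore,
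\begin{equation}\label{eq:pos}
Q_i[x^i]\geq\frac{\kappa^2}{4\max_jm_j}|z_i|^2 .
\end{equation}
Start with all $S_{c,i}=0$. For each nonzero $f_{i,jl}$, select a triangle $c$ containing $\{i,j,l\}$, add $f_{i,jl}(x^i)$ to $S_{c,i}[z_i]$, and subtract $f_{i,jl}(x^j)$ from $S_{c,j}[z_j]$. If $M_cz=0$, then $x^i$ and $x^j$ agree on $\V_c$, and the two contributions cancel. So \eqref{eq:certa} holds. The terms subtracted at agent $j$ total $\sum_{l\geq j}\sum_if_{i,jl}(x^j)=0$. Hence $\sum_cS_{c,j}[z_j]=Q_j[x^j]$, and \eqref{eq:pos} gives \eqref{eq:certb}.

\emph{Step 3: Changes of sign.} Let $\varsigma_{ij}=\varsigma_{ji}\in\{\pm1\}$ be signs on the links of $\G$, with product $1$ around every triangle. Put $\Sigma_i:=\operatorname{diag}(\varsigma_{ij})_{j\in\N_i}$. Then the forms $\Sigma_iS_{c,i}\Sigma_i$ are a certificate for the agents $H_i\Sigma_i$. Indeed, on a given triangle $c$, one can write $\varsigma_{ij}=\theta_i\theta_j$ with $\theta_i\in\{\pm1\}$. If $z_{ij}=H_j\Sigma_jz_j$ on the links of $c$, then $\tilde z_i:=\theta_i\Sigma_iz_i$ satisfies $\tilde z_{ij}=H_j\tilde z_j$ on those links. Thus \eqref{eq:certa} carries over, and \eqref{eq:certb} is preserved by congruence.

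For this network, \eqref{eq:det} holds with $\Omega$ replaced by $\frac\kappa2I-\Lambda^\varsigma$. The superscript denotes multiplication of each off-diagonal entry by the corresponding $\varsigma_{ij}$.

\emph{Step 4: The stable networks.} Choose one preimage of each vertex in the double cover. Give an edge of $\K$ the sign $+1$ if the chosen preimages of its ends are adjacent, and $-1$ otherwise. A closed walk has sign $+1$ exactly when its lifts are closed. So all closed walks shorter than $\ell$ are positive, and some closed walk is negative, because the cover is connected. For a link $\{i,j\}$ of $\G$, let $\sigma_{ij}$ be the sign of a walk in $\K$ from $i$ to $j$ of length at most $b$. Since $\ell>3b$, this is well defined, and Step~3 applies to $\sigma$.

Positivity of short closed walks also gives $(\Lambda^\sigma)^2=(\Lambda^2)^\sigma$, and $(q_kq_k')^\sigma\succeq0$, because $\sigma_{ij}$ factors as $\theta_i\theta_j$ on the support of $q_k$. By \eqref{eq:sos}, $(\Lambda^\sigma)^2\succeq\kappa\Lambda^\sigma$. Now $\Lambda^\sigma[x]$ is the sum of $|x_i-\sigma_{ij}x_j|^2$ over the edges of $\K$. This is positive for $x\neq0$, in view of connectedness and the negative closed walk. Hence $\Lambda^\sigma\succeq\kappa I$.

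Given $i$, let $\theta_j$ now be the product of $\sigma$ along a shortest path in $\G$ from $i$ to $j$. Define $\mathsf N_i$ by Step~3, with $\varsigma_{jl}:=\theta_j\sigma_{jl}\theta_l$. As $\Lambda^\varsigma$ is similar to $\Lambda^\sigma$, this network is nominally stable. If $\dist(i,j)<\ell/(2b)-1$ and $l\in\N_j$, then $\varsigma_{jl}$ is the sign of a closed walk in $\K$ of length at most $b(2\dist(i,j)+2)<\ell$. So $\Sigma_j=I$, as required.

Finally, apply Lemma~\ref{lem:cert}\,ii) to these $n+1$ networks, with common constants. In a correct test of radius less than $\ell/(2b)-1$, agent $i$ accepts $\mathsf N_i$, and so it accepts $\mathsf N_0$. Then every agent accepts $\mathsf N_0$, which contradicts correctness.
\end{proof}

The lemma is applied first to a square grid on the projective plane.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[i)]
\item For infinitely many $n$, there is a graph of maximum degree at most $12$, with its triangles as clusters, for which $r^\star\geq\sqrt n/7-1$.
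\item For every integer $d\geq2$, and infinitely many $n$, there is a graph of maximum degree at most $24$, and a cluster family with $d\leq\delta\leq2d$, for which $r^\star\geq\sqrt{\delta n}/40$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) For an integer $h\geq4$, divide the surface of the cube $[-h,h]^3$ into unit squares. Let $\K$ be the graph of this grid after antipodal points are identified. Then $n=12h^2+1$. The grid on the cube is a connected double cover, and $\ell=2h$ is a lower bound on the distance between antipodes. It remains to establish \eqref{eq:sos} with $b=2$, which is done by the method of~\cite{Forman}.

Orient the edges and squares of $\K$ arbitrarily. Let $D_0$ be the signed edge--vertex incidence matrix, and $D_1$ the signed square--edge incidence matrix, so that $\Lambda=D_0'D_0$ and $D_1D_0=0$. With $\Lambda_1:=D_0D_0'+D_1'D_1$,
\begin{equation}\label{eq:bochner}
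\Lambda^2-\kappa\Lambda=D_0'(\Lambda_1-\kappa I)D_0 .
\end{equation}
Call two edges \emph{parallel} if they share a vertex or a square, but not both. Every edge has two ends and lies in two squares. For adjacent sides of a square, the contributions of $D_0D_0'$ and $D_1'D_1$ cancel. Therefore, $\Lambda_1=4I+C$, where $C_{ef}=\pm1$ for parallel edges, and $C_{ef}=0$ otherwise.

An edge has one parallel edge across each of its two squares, and one at each end of degree four. It has none at a corner of the cube, where the degree is three. So the matrix $C^+:=(|C_{ef}|)$ has row sums at most $4$, with strict inequality for edges at a corner. Parallel steps within one face of the cube lead from any edge to an edge at a corner. Thus every irreducible block of $C^+$ has Perron root less than $4$. Collecting the Perron vectors gives a positive vector $\pi$, and $\kappa\in(0,1]$, with $C^+\pi\leq(4-\kappa)\pi$ entry-wise. For real $v$,
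\[
(\Lambda_1-\kappa I)[v]=\sum_{\{e,f\}\text{ parallel}}\frac{(\pi_fv_e+C_{ef}\pi_ev_f)^2}{\pi_e\pi_f}
+\sum_e\Big(4-\kappa-\frac{(C^+\pi)_e}{\pi_e}\Big)v_e^2 .
\]
The ends of two parallel edges form a set of diameter $2$. Substitution in \eqref{eq:bochner} therefore gives \eqref{eq:sos} with $b=2$.

At most $12$ other vertices lie within distance $2$ of a vertex of $\K$. By Lemma~\ref{lem:build}, $r^\star\geq h/2-1$, and $h/2=\sqrt{(n-1)/48}\geq\sqrt n/7$.

ii) Start from the networks $\mathsf N_0,\mathsf N_i$ in part i), with $h\geq30$. Replace each link by two paths of length $d$, one for each direction. Each new agent is a relay, whose output equals the input from its predecessor on the path. Each old agent treats the inputs from its incoming paths as before; denote these inputs by $\tilde z_i$. All other inputs have zero gain. The relay block of $I-HPT$ has determinant one, and eliminating it recovers the old matrix, so $\nu(M)$ is unchanged.

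Take the six paths arising from each old triangle as a new cluster $c$. The new certificate consists of the agent blocks of
\[
\sum_{\text{old }i\in\V_c}(S_{c,i}-\eta I)[\tilde z_i]+\epsilon|\Pi_cz|^2 .
\]
For small $\eta>0$ and any $\epsilon>0$, \eqref{eq:certb} holds. If the links of the new cluster are ideal, then $\tilde z$ satisfies the constraints of the old triangle. Moreover, each nonzero entry of $\Pi_cz$ is the output of one of its three old agents, and is thus bounded by a constant times the corresponding $|\tilde z_i|$. So \eqref{eq:certa} holds for small $\epsilon$. Choose $\eta$ and $\epsilon$ common to all of the networks.

Distances between old agents are multiplied by $d$, and every agent is within $d/2$ of an old agent $i$ on its path. It follows that $d\leq\delta\leq2d$. If $r/d+1/2<h/2-1$, then such an agent sees the same data within radius $r$ in $\mathsf N_0$ and $\mathsf N_i$. The last step of Lemma~\ref{lem:build} gives $r^\star\geq d(h-3)/2\geq0.45\,dh$. The new graph has $n\leq12d(12h^2+1)\leq146\,dh^2$ agents, so $\sqrt{\delta n}\leq18\,dh$, and the claim follows.
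\end{proof}

The certified size $\rho$ of the uncertainty in these examples depends on $n$. Uniform margins shorten the radius considerably, but they do not make it bounded. Call $\|M\|_\infty\|M^{-1}\|_\infty$ the \emph{condition number} of the ideal network. It is defined on $\J$, whether or not the network is stable. Part i) below combines the decay estimate of~\cite{DMS} with an approximate inverse test like that in~\cite{MWA}, and is included to match part ii). The latter is suggested by the role of Kazhdan projections on expanders in~\cite{HLS}.

\begin{theorem}\label{thm:log}
\begin{enumerate}[i)]
\item For every integer $r>\frac\chi2\ln(2\chi\sqrt n)$, some test of radius $r$ is correct on all data with condition number at most $\chi$.
\item There are constants $\chi,\rho,\beta>0$, and a finite set of first-order agents, with the following property. For infinitely many $n$, there is a graph of uniformly bounded degree, with its triangles as clusters, on which no test of radius at most $\beta\ln n$ is correct. This holds even for the class of admissible data that use only these agents, have condition number at most $\chi$, and have a multiplier valid for link deviations of gain $\rho$.
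\end{enumerate}
\end{theorem}
\begin{proof}
i) Let $E_i$ be the block column of the identity for agent $i$. This agent accepts if there is a matrix $U_i$ over $\A$, supported on the rows of agents within distance $r$ of $i$, with $\|E_i-MU_i\|_\infty<1/\sqrt n$. The columns of $M$ for agent $j$ depend only on $H_j$, so the test has radius $r$. If all agents accept, then $U=[U_1\ \cdots\ U_n]$ satisfies $\|I-MU\|_\infty<1$. By the maximum principle, $\nu(M)=0$.

Conversely, suppose $\nu(M)=0$, and put $\mu:=1/\|M^{-1}\|_\infty$. On $\J$, the spectrum of $M^*M$ lies in $[\mu^2,\chi^2\mu^2]$. The Chebyshev polynomials provide a polynomial $p$ of degree less than $r$ such that
\[
|1-xp(x)|\leq2\Big(\frac{\chi-1}{\chi+1}\Big)^r\leq2e^{-2r/\chi}
\]
on this interval. So $\|M^{-1}-p(M^*M)M^*\|_\infty\leq2e^{-2r/\chi}/\mu$. Both $M^*$ and $M^*M$ couple only equal or adjacent agents, whereby $p(M^*M)M^*E_i$ is supported within distance $r$ of $i$. Let $U_i$ be the truncation of $M^{-1}E_i$ to that ball. It is over $\A$, and $\|E_i-MU_i\|_\infty\leq2\chi e^{-2r/\chi}<1/\sqrt n$.

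ii) Let $\Gamma$ consist of the matrices in $\mathrm{SL}_4(\mathbb Z)$ congruent to $I$ modulo $3$. As a subgroup of finite index, it has property (T), and it is finitely generated~\cite{BHV}. Fix a finite symmetric generating set $\mathcal S$ not containing $I$, and let $\Lambda_\Gamma:=\sum_{g\in\mathcal S}(1-g)$ in the real group algebra. By the main theorem of~\cite{Ozawa}, property (T) is equivalent to the existence of $\kappa>0$, and finitely many finitely supported $\xi_k$, such that
\begin{equation}\label{eq:ozawa}
\Lambda_\Gamma^2-\kappa\Lambda_\Gamma=\sum_k\xi_k^*\xi_k .
\end{equation}
It can be arranged that $\kappa\leq1$, since $\Lambda_\Gamma=\frac12\sum_{g\in\mathcal S}(1-g)^*(1-g)$.

For a large prime $p$, the group $\Gamma$ maps onto $\mathrm{SL}_4(\mathbb F_p)$, because it contains the elementary matrices with off-diagonal entry $3$. Let $\K$ be the Cayley graph of $\mathrm{SL}_4(\mathbb F_p)/\{\pm I\}$ with respect to $\mathcal S$. As $-I\notin\Gamma$, it is simple and $|\mathcal S|$-regular for large $p$, and $n\leq p^{16}$. In the regular representation of this quotient, \eqref{eq:ozawa} becomes \eqref{eq:sos}, with the rows of the matrices representing the $\xi_k$ as the vectors. Both $\kappa$ and $b$ are independent of $p$.

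The Cayley graph of $\mathrm{SL}_4(\mathbb F_p)$ is a connected double cover of $\K$. A path of length $\ell$ between the preimages of a vertex yields a product $g\in\Gamma$ of $\ell$ generators with $g\equiv-I$ modulo $p$. Since $g\neq-I$, some entry of $g$ has modulus at least $p-1$. Hence $\ell\geq\ln(p-1)/\ln\max_{g'\in\mathcal S}\|g'\|$. So Lemma~\ref{lem:build} excludes radius $\beta\ln n$, for a fixed $\beta>0$ and all large $p$.

It remains to check uniformity. The degrees of $\G$ are bounded, the entries of the vectors in \eqref{eq:sos} lie in a fixed finite set, and boundedly many of their supports contain any given vertex. So the agents and the forms constructed in Lemma~\ref{lem:build} range over finite sets that do not depend on $p$. Only finitely many configurations then occur on a triangle, and $\eta,\gamma,\rho$ in Lemma~\ref{lem:cert} can be taken independent of $p$. Summing \eqref{eq:penalty} gives $\gamma M^*M\succeq\eta I$. Since $\|M\|_\infty\leq1+\|TH\|_\infty$ is also bounded, so is the condition number.
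\end{proof}

\section{Conclusions}\label{sec:conc}

For stable time-invariant agents with frequency responses and multipliers continuous up to infinity, the nominal stability hypothesis of~\cite{MC1,MC2} can be replaced by an equivalent test of constant radius. For general clusters, the worst-case radius is of order $\sqrt{\delta n}$. Enlarging the clusters to reduce conservativeness can therefore carry a cost that is not apparent from the size of the inequalities. Once cycles in different clusters share links, the remaining hypothesis may cease to be local.

The bounds concern the model information that a test needs. The order of the rational factors, and hence the cost of computing the local counts, is not bounded here. The precise joint dependence of the radius on $n$ and the condition number also remains open.

\section*{Appendix}

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:factor}.}}
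By a Cayley transform and trigonometric approximation, it suffices to treat a rational form $S$ that is nonsingular on $\J$. Two classical facts about the Toeplitz operator with such a symbol, on the Hardy space of the right half-plane, are used~\cite{CG}. First, it is Fredholm. Second, it is invertible if, and only if, $S=U^*V$ on $\J$, for rational $U$ and $V$ that are invertible over $\A$.

Here the operator is also self-adjoint, so zero is at most an isolated point of its spectrum. After replacing $S$ by $S-\eta I$, for arbitrarily small $\eta>0$, it is invertible. Then $S=U^*V=V^*U$. The matrix $UV^{-1}$ is over $\A$ and Hermitian on $\J$, and so it is constant. Write it as $C^*\operatorname{diag}(I,-I)C$, with $C$ constant and invertible, and identity blocks of suitable sizes. Partitioning the rows of $\Psi:=CV$ accordingly gives $S=A^*A-B^*B$. \hfill$\square$

\end{document}
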